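# Belief Change in Answer Set Programming: A Representation Theorem Based on Guarded AGM Postulates

Claude

*Autonomous unpublished manuscript*

## Abstract

Osorio and Cuevas translated the six basic postulates of Alchourrón, Gärdenfors and Makinson (AGM) into answer set programming, combining entailment in the monotonic logic $\mathbf{N_2}$ with the existence of answer sets. We extend their translation to the supplementary postulates and prove a representation theorem. We work over a fixed finite signature, with inputs and results ranging either over augmented programs or over arbitrary theories.

Taken literally, the seventh postulate forbids the repair of any union that is consistent in $\mathbf{N_2}$ but has no answer sets. We therefore guard it by a condition that always holds in monotonic logic, and we add cautious monotony. Up to equality of answer sets, the resulting operators are exactly those that weaken the old program once and for all, add the update unchanged, and optimize a fixed ranking. Equivalently, they are those given by systems of spheres. Without the eighth postulate, the ranking is replaced by a finite family of rankings.

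As an application, we determine the most permissive program-valued operator that satisfies the postulates and obeys causal rejection. It excludes the circular update that Osorio and Cuevas left unresolved.

## 1 Introduction

Answer set programming (ASP) is nonmonotonic, but it has a monotonic base. Answer sets can be defined in the Nelson logic $\mathbf{N_2}$, and two programs are interchangeable in every context exactly when they are equivalent in that logic (Pearce 1997; Lifschitz et al. 2001). A program can therefore be consistent in two senses: it may have a model in $\mathbf{N_2}$, or it may have an answer set.

The difference matters when an agent receives new information. Consider

$$P=\{p\},\qquad U=\{{\sim}p\leftarrow\neg q\}. \tag{1}$$

The union is consistent in $\mathbf{N_2}$, since $q$ might be true. It has no answer sets, since nothing derives $q$. An agent that holds $P$ and learns $U$ needs a repair, although no monotonic contradiction has arisen.

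The AGM theory (Alchourrón et al. 1985) describes such repairs for monotonic logic. Its central result is that eight postulates characterize revision by a fixed plausibility ordering (Grove 1988; Katsuno and Mendelzon 1991). Eiter et al. (2002) found that their update semantics for ASP violates most of the postulates. Osorio and Cuevas (2007) then proposed a mixed reading of the six basic ones. Inclusion becomes entailment in $\mathbf{N_2}$, and update must agree with union whenever the union has answer sets. They gave an operator with all six properties, but no representation theorem. They also reported that their operator accepts a circular update and lets independent parts of a program interfere.

The later representation theorems by orderings take consistency in the monotonic sense. This is the approach of Delgrande, Schaub et al. (2013), Delgrande, Peppas and Woltran (2013) and Schwind and Inoue (2016) for revision, and of Slota and Leite (2014) for update. A revision operator of this kind returns $P\cup U$ in (1). Approaches that do repair the absence of answer sets keep a core of the basic postulates (Delgrande 2010) or use postulates for syntactic belief bases (Krümpelmann and Kern-Isberner 2012; Zhuang et al. 2016). To our knowledge, no counterpart of Grove's theorem was known in which consistency means having answer sets.

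We prove such a theorem, over a fixed finite signature and for operators on augmented programs or on theories. The representation has the form

$$AS(P\oplus U)=\text{the answer sets of }T\cup U\text{ of least rank},$$

where neither $T$ nor the ranking depends on $U$. This is optimization with weak constraints (Buccafurri et al. 2000). The new point is the existence of $T$. In classical logic, an ordering is all the hidden information an operator has. In ASP, the postulates also force a hidden program, which determines what can be derived after the old program has been violated.

We make three contributions.

1. We show that the literal seventh postulate rules out the repair of (1), and we give a guarded version (Theorem 1 and Definition 2).
2. We characterize, up to equality of answer sets, the operators that satisfy the guarded postulates and cautious monotony, both with and without the eighth postulate (Theorem 3).
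3. We show that, for program-valued operators obeying causal rejection, these postulates force a well-foundedness condition. We also give an operator that satisfies them and removes both anomalies above (Theorems 5 and 6).

Section 2 gives the background and Section 3 the postulates. Section 4 defines ranked updates, and Section 5 proves the representation theorem. Section 6 treats causal rejection, and Section 7 concludes. Two standard lemmas are proved in the appendices.

## 2 Background

### 2.1 General Notation

We fix a finite set of atoms. All inputs and results are written over it, so operators use no auxiliary atoms. A *literal* is an atom $a$ or its strong negation ${\sim}a$, and ${\sim}l$ is the complement of the literal $l$. Formulas are built from literals and $\bot$ with $\wedge,\vee,\rightarrow$. We write $\neg F$ for $F\rightarrow\bot$ and $\top$ for $\neg\bot$. A *theory* is a finite set of formulas.

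As in Osorio and Cuevas (2007), *program* means augmented program. This is a finite set of rules $h\leftarrow B$, where $h$ is a literal or $\bot$, and $B$ is built from literals, $\top$ and $\bot$ with $\wedge,\vee,\neg$. A rule with head $\bot$ is a *constraint*. In an *extended logic program* (ELP), each body is a conjunction of formulas $l$ and $\neg l$. An ELP is *tau-free* if no rule has its head among the unnegated literals of its body.

Throughout, $\mathcal C$ is either the class of all programs or the class of all theories.

### 2.2 The Logic $\mathbf{N_2}$ and Answer Sets

A *world* is a consistent set of literals. Formulas are evaluated at pairs $(H,J)$ of worlds with $H\subseteq J$. We have $(H,J)\models l$ iff $l\in H$, and the clauses for $\bot,\wedge,\vee$ are the usual ones. Finally, $(H,J)\models F\rightarrow G$ iff, for both $H'=H$ and $H'=J$, $(H',J)\models F$ implies $(H',J)\models G$. A formula true at $(H,J)$ is true at $(J,J)$, and the truth of $\neg F$ depends only on $J$.

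For a theory $F$, put

$$\mathrm{Mod}(F)=\{J : (J,J)\models F\},\qquad F[J]=\{H\subsetneq J : (H,J)\models F\}.$$

The members of $\mathrm{Mod}(F)$ are the *models* of $F$. We call the members of $F[J]$ the *challengers* of $J$ in $F$.

We use two standard facts (Pearce 1997; Lifschitz et al. 2001).

- $F$ entails $G$ in $\mathbf{N_2}$, written $F\vdash G$, iff $\mathrm{Mod}(F)\subseteq\mathrm{Mod}(G)$ and $F[J]\subseteq G[J]$ for all $J$. Mutual entailment is written $F\equiv_{N_2}G$.
- The answer sets of $F$ are its models without challengers. We denote their collection by $AS(F)$.

Taking the union of two theories intersects both their models and their challengers.

The next lemma is of a known kind; compare Cabalar and Ferraris (2007) and Eiter et al. (2013).

**Lemma 1.** *Let $\mathcal S$ be a set of worlds and, for each $J\in\mathcal S$, let $\mathcal H_J$ be a family of proper subsets of $J$. There is a theory $F$ with $\mathrm{Mod}(F)=\mathcal S$ and $F[J]=\mathcal H_J$ for all $J\in\mathcal S$. There is such a program iff every $\mathcal H_J$ is closed under binary intersection.*

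*Proof.* See Appendix B. ∎

Three kinds of programs will serve as tests.

- $C_{\mathcal S}$ has models $\mathcal S$, and every proper subset of a model is a challenger. It can be written with constraints alone.
- $E_{\mathcal S}$ has models $\mathcal S$ and no challengers.
- For $H\subsetneq J$, the program $W_{H,J}$ has the single model $J$ and the single challenger $H$.

We take $W_{H,J}$ to be the following tau-free ELP:

$$H\ \cup\ \{l\leftarrow l' : l,l'\in J\setminus H,\ l\neq l'\}\ \cup\ \{\bot\leftarrow\neg l : l\in J\}\ \cup\ \{\bot\leftarrow l : l\notin J\}.$$

For $H=J$ the same expression gives $E_{\{J\}}$, which we abbreviate to $E_J$. For every theory $F$,

$$AS(F\cup C_{\mathcal S})=AS(F)\cap\mathcal S,\qquad AS(F\cup E_{\mathcal S})=\mathrm{Mod}(F)\cap\mathcal S. \tag{2}$$

### 2.3 AGM Postulates

Let $K$ be a deductively closed set of classical formulas, $\odot$ a revision operator, and $+$ expansion. Besides the basic postulates K-1 to K-6, the AGM theory has two supplementary ones.

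- **K-7:** $K\odot(\phi\wedge\psi)\subseteq(K\odot\phi)+\psi$.
- **K-8:** if $(K\odot\phi)+\psi$ is consistent, then $(K\odot\phi)+\psi\subseteq K\odot(\phi\wedge\psi)$.

The eight postulates imply *cautious monotony* (Makinson and Gärdenfors 1991).

- **K-8c:** if $\psi\in K\odot\phi$, then $(K\odot\phi)+\psi\subseteq K\odot(\phi\wedge\psi)$.

### 2.4 Update Programs

Let $P$ and $U$ be ELPs. A rule is *applicable* in a world $J$ if its body is true at $(J,J)$. Let $Rej(J)$ be the set of applicable rules of $P$ whose head is the complement of the head of an applicable rule of $U$. Then $J$ is an *update answer set* of $(P,U)$ if

$$J\in AS\big((P\setminus Rej(J))\cup U\big).$$

This is the causal rejection semantics of Eiter et al. (2002) for two programs. Osorio and Cuevas (2007, Lemma 2 and Theorem 7) show that their operator $\oplus_3$ has exactly these answer sets.

Their final operator $\oplus_3'$ returns $P\cup U$ if this union has answer sets. Otherwise it returns $P\oplus_3U'$, where $U'$ is the tau-free program obtained by deleting the tautologies of $U$.

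## 3 Properties

An *operator on* $\mathcal C$ assigns a theory $P\oplus U$ to all $P,U\in\mathcal C$. As in the AGM theory, each postulate concerns one initial theory $P$. It holds *at* $P$ if it holds for all $U,V\in\mathcal C$. The properties of Osorio and Cuevas are the following.

- **BK-1:** $P\oplus U\in\mathcal C$.
- **BK-2:** $P\oplus U\vdash U$.
- **BK-3:** $P\cup U\vdash P\oplus U$.
- **BK-4:** if $AS(P\cup U)\neq\emptyset$, then $AS(P\oplus U)=AS(P\cup U)$.
- **BK-5:** if $U\equiv_{N_2}\bot$, then $P\oplus U\equiv_{N_2}\bot$.
- **BK-6:** if $U\equiv_{N_2}V$, then $AS(P\oplus U)=AS(P\oplus V)$.

BK-6 is their Weak Independence of Syntax. They deliberately omit the half of K-5 that demands a consistent result, and we treat that demand as optional.

**Definition 1.** An operator is *restoring* at $P$ if $P\oplus U$ has answer sets whenever $U$ does.

Postulate K-7 can be read in $\mathbf{N_2}$ or in terms of answer sets:

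$$(P\oplus U)\cup V\ \vdash\ P\oplus(U\cup V), \tag{7a}$$

$$AS\big((P\oplus U)\cup V\big)\ \subseteq\ AS\big(P\oplus(U\cup V)\big). \tag{7b}$$

Either reading prevents the repair of (1).

**Theorem 1.** *Suppose that BK-2, BK-3, BK-4 and one of (7a), (7b) hold at $P$. Then $AS(P\oplus U)=AS(P\cup U)$ whenever $P\cup U$ has a model. In particular, no such operator is restoring at the program $P$ of (1).*

*Proof.* By BK-4 it suffices to show that each $J\in AS(P\oplus U)$ is an answer set of $P\cup U$. Let $V=\{l\leftarrow\neg\neg l : l\text{ a literal}\}$. Every world is a model of $V$, and none has a challenger.

The world $J$ is an answer set of $(P\oplus U)\cup V$. Under (7b), it is an answer set of $P\oplus(U\cup V)$. Under (7a), it is a model of that theory, and so again an answer set, because the theory entails $V$.

By (2), $AS(P\cup U\cup V)=\mathrm{Mod}(P\cup U)$, which is nonempty. Hence BK-4 gives $J\in\mathrm{Mod}(P\cup U)$. Finally, BK-3 gives $(P\cup U)[J]\subseteq(P\oplus U)[J]=\emptyset$. ∎

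The proof exploits the fact that adding $V$ can create answer sets. We therefore require K-7 only when this does not happen. K-8 and K-8c are translated directly.

- **BK-7:** if $AS((P\oplus U)\cup V)\subseteq AS(P\oplus U)$, then (7a) and (7b) hold.
- **BK-8c:** if $AS(P\oplus U)\subseteq AS((P\oplus U)\cup V)$, then $P\oplus(U\cup V)\vdash(P\oplus U)\cup V$.
- **BK-8:** if $AS((P\oplus U)\cup V)\neq\emptyset$, then $P\oplus(U\cup V)\vdash(P\oplus U)\cup V$.

The hypothesis of BK-8c says exactly that $V$ is true in every answer set of $P\oplus U$. With models in place of answer sets, the hypothesis of BK-7 would always hold. In the presence of BK-8, clause (7b) of BK-7 follows from clause (7a).

**Definition 2.** An operator is *preferential* at $P$ if it satisfies BK-1 to BK-7 and BK-8c at $P$. It is *rational* at $P$ if it also satisfies BK-8.

BK-8c separates these operators from revision based on monotonic consistency. Suppose an operator returns $P\cup U$ in (1), and take $V=\{\bot\leftarrow q\}$. Then BK-8c forces $P\oplus(U\cup V)$ to have no model, although $U\cup V$ has one.

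The new postulates imply a stronger form of BK-6.

**Lemma 2.** *Let BK-2, BK-7 and BK-8c hold at $P$.*

1. *If $AS((P\oplus U)\cup V)=AS(P\oplus U)$, then $P\oplus(U\cup V)\equiv_{N_2}(P\oplus U)\cup V$.*
2. *If $U\equiv_{N_2}V$, then $P\oplus U\equiv_{N_2}P\oplus V$.*

*Proof.* The first claim combines BK-7 and BK-8c. For the second, BK-2 gives $(P\oplus U)\cup V\equiv_{N_2}P\oplus U$. The first claim then gives $P\oplus(U\cup V)\equiv_{N_2}P\oplus U$. By symmetry, $P\oplus(U\cup V)\equiv_{N_2}P\oplus V$. ∎

## 4 A Ranked Definition for Updates

**Definition 3.** A *ranked base* of $P\in\mathcal C$ is a pair $(T,\mathcal K)$, where $T\in\mathcal C$ and $\mathcal K$ is a nonempty finite set of *rankings* $\kappa:\mathrm{Mod}(T)\to\mathbb N$, such that

- **(F1)** $\kappa^{-1}(0)=\mathrm{Mod}(P)$ for every $\kappa\in\mathcal K$;
- **(F2)** $T[J]=P[J]$ for every $J\in\mathrm{Mod}(P)$.

For $\mathcal S\subseteq\mathrm{Mod}(T)$, let $\mathrm{Opt}_{\mathcal K}(\mathcal S)$ consist of the members of $\mathcal S$ that minimize some $\kappa\in\mathcal K$ on $\mathcal S$.

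Thus $P\equiv_{N_2}T\cup C_{\mathrm{Mod}(P)}$. A ranked base splits $P$ into a part $T$ that is always kept and constraints that may be relaxed. In particular,

$$AS(P\cup U)=AS(T\cup U)\cap\mathrm{Mod}(P). \tag{3}$$

**Definition 4.** Given a ranked base, let $m_\kappa(U)$ be the minimum of $\kappa$ on $AS(T\cup U)$, or $\infty$ if this set is empty. Put

$$\mathcal S(U)=\{J\in\mathrm{Mod}(T) : \kappa(J)\le m_\kappa(U)\text{ for some }\kappa\in\mathcal K\}.$$

The *ranked update* of $P$ by $U$ is $P\oplus U=T\cup U\cup C_{\mathcal S(U)}$.

**Theorem 2.** *The ranked update is preferential at $P$, and*

$$AS(P\oplus U)=\mathrm{Opt}_{\mathcal K}(AS(T\cup U)).$$

*It is rational at $P$ if $\mathcal K$ has one member.*

*Proof.* By (2),

$$AS\big((P\oplus U)\cup V\big)=AS(T\cup U\cup V)\cap\mathcal S(U). \tag{4}$$

The case $V=\emptyset$ gives the stated answer sets.

BK-1, BK-2, BK-5 and BK-6 are immediate. BK-3 holds because $P\vdash T$ and $\mathrm{Mod}(P)\subseteq\mathcal S(U)$. If $P\cup U$ has answer sets, then (3) shows that every $m_\kappa(U)$ is $0$. So $\mathcal S(U)=\mathrm{Mod}(P)$, and BK-4 follows.

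Assume the hypothesis of BK-7, and suppose $m_\kappa(U\cup V)<m_\kappa(U)$ for some $\kappa$. Let $J$ minimize $\kappa$ on $AS(T\cup U\cup V)$. Then $J\in\mathcal S(U)$, so (4) and the hypothesis give $J\in AS(T\cup U)$. This contradicts $\kappa(J)<m_\kappa(U)$. Hence $\mathcal S(U)\subseteq\mathcal S(U\cup V)$, which yields (7a) and (7b).

For BK-8c and BK-8, it suffices to show $m_\kappa(U\cup V)\le m_\kappa(U)$ for every $\kappa$, since then $\mathcal S(U\cup V)\subseteq\mathcal S(U)$. Under the hypothesis of BK-8c, either $m_\kappa(U)=\infty$, or a minimizer of $\kappa$ on $AS(T\cup U)$ belongs to $AS(T\cup U\cup V)$. Under the hypothesis of BK-8, with $\mathcal K=\{\kappa\}$, equation (4) provides $J\in AS(T\cup U\cup V)$ with $\kappa(J)\le m_\kappa(U)$. The inequality follows in each case. ∎

**Example 1.** Let $P_J$ be the set of formulas of $P$ true at $(J,J)$. Let $T_0$ have all worlds as models, with $T_0[J]=P_J[J]$. For a program $P$ we can take

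$$T_0=\{l\leftarrow B\wedge\neg\neg l : (l\leftarrow B)\in P,\ l\text{ a literal}\}.$$

This is the treatment of soft rules in Lee and Wang (2016). Let $\kappa_\#(J)=|P\setminus P_J|$. The ranked update for $(T_0,\{\kappa_\#\})$ is rational. It is also restoring, since $AS(U)\subseteq AS(T_0\cup U)$. Hence all our postulates, together with restoration, can be satisfied at every $P$.

In (1), this operator gives the single answer set $\{{\sim}p\}$. Adding $V=\{q\leftarrow\neg{\sim}p\}$ to the result keeps that answer set and creates $\{q\}$ and $\{p,q\}$. The last of these has rank $0$, so it is the only answer set of $P\oplus(U\cup V)$. This is the situation that the guard of BK-7 exempts.

**Example 2.** Following the theory updates of Sakama and Inoue (2003), collect the answer sets of $P'\cup U$ for all maximal $P'\subseteq P$ such that this union has any. If $J\in AS(P'\cup U)$, then $P'\subseteq P_J$ and $J\in AS(P_J\cup U)$. The collection therefore consists of those $J\in AS(T_0\cup U)$ for which $P\setminus P_J$ is minimal under inclusion.

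For each weighting $w:P\to\{1,|P|+1\}$, rank $J$ by the total weight of $P\setminus P_J$. Every minimizer is inclusion-minimal. Conversely, an inclusion-minimal $J$ is a minimizer when weight $1$ is given exactly to $P\setminus P_J$. So these are the answer sets of a preferential operator.

## 5 An Alternative Definition and the Representation Theorem

Grove's construction has a direct counterpart in ASP: weaken the old theory step by step until its union with the update has answer sets.

**Definition 5.** A *system of spheres* around $P$ is a chain $P=K_0\vdash K_1\vdash\dots\vdash K_n$ in $\mathcal C$. Its *outcome* for $U$ is the first nonempty set among $AS(K_0\cup U),\dots,AS(K_n\cup U)$. If there is none, the outcome is empty.

**Lemma 3.** *Systems of spheres around $P$ and ranked bases of $P$ with one ranking define the same functions from updates to sets of worlds.*

*Proof.* Given $(T,\{\kappa\})$, take $K_0=P$ and $K_i=T\cup C_{\{J:\kappa(J)\le i\}}$ for $i$ from $1$ to the largest rank. By (2) and (3), the outcome is $\mathrm{Opt}_{\{\kappa\}}(AS(T\cup U))$.

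Given a chain, let $\kappa(J)$ be the least $i$ with $J\in\mathrm{Mod}(K_i)$, for $J\in\mathrm{Mod}(K_n)$. By Lemma 1 there is $T\in\mathcal C$ with $\mathrm{Mod}(T)=\mathrm{Mod}(K_n)$ and $T[J]=K_{\kappa(J)}[J]$. Then $(T,\{\kappa\})$ is a ranked base, and $J\in AS(T\cup U)$ iff $J\in AS(K_{\kappa(J)}\cup U)$.

If $J\in AS(K_i\cup U)$, then $\kappa(J)\le i$ and $K_{\kappa(J)}[J]\subseteq K_i[J]$, so $J\in AS(T\cup U)$. It follows that the first index with answer sets is $m_\kappa(U)$, if there is one. The answer sets at that index are exactly the optimal ones. ∎

We can now state the main result.

**Theorem 3.** *Let $\mathcal C$ be the class of programs or the class of theories over a fixed finite signature. Let $P\in\mathcal C$, and let $f$ assign a set of worlds to each $U\in\mathcal C$. Say that an operator on $\mathcal C$ realizes $f$ if $f(U)=AS(P\oplus U)$ for all $U$.*

**(A)** *The following are equivalent.*

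1. *$f$ is realized by an operator that is preferential at $P$.*
2. *There is a ranked base $(T,\mathcal K)$ of $P$ with $f(U)=\mathrm{Opt}_{\mathcal K}(AS(T\cup U))$ for all $U$.*

**(B)** *The following are equivalent.*

1. *$f$ is realized by an operator that is rational at $P$.*
2. *There is such a ranked base with a single ranking.*
3. *$f$ is the outcome function of a system of spheres around $P$.*

*In both cases $f$ determines $T$ up to equivalence in $\mathbf{N_2}$. The operator is restoring at $P$ iff every world is a model of $T$.*

*Proof.* By Theorem 2 and Lemma 3, the equivalences will follow once we construct a ranked base from an operator. Let $\oplus$ be preferential at $P$ and realize $f$. Write $R(U)$ for $P\oplus U$. Lemma 2 gives a fact that we use throughout:

$$V\vdash U\quad\text{implies}\quad R(U\cup V)\equiv_{N_2}R(V). \tag{5}$$

We read off $T$ from the responses to the test programs. Define

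$$X=\{J : J\in f(E_J)\},\qquad \mathcal H_J=\{H\subsetneq J : J\notin f(W_{H,J})\}\quad(J\in X).$$

By Lemma 1 there is a theory $T$ with $\mathrm{Mod}(T)=X$ and $T[J]=\mathcal H_J$ for $J\in X$. Put $A(U)=AS(T\cup U)$.

*Step 1: $f(U)\subseteq A(U)$.*

Let $J\in f(U)$. By BK-2, $J\in\mathrm{Mod}(U)$. Let $V$ be either $E_J$ or $W_{H,J}$ for some $H\in U[J]$. Then $V\vdash U$ and $AS(R(U)\cup V)=\{J\}\subseteq f(U)$. So BK-7 applies, and (7b) and (5) give $J\in f(V)$.

The first choice of $V$ shows that $J\in X$. The second shows that $U[J]\cap\mathcal H_J=\emptyset$. Hence $J\in A(U)$.

*Step 2: if $J\in X$, then $R(U)[J]\subseteq U[J]\cap\mathcal H_J$.*

Let $H\in R(U)[J]$ and $V=W_{H,J}$. By BK-2, $H\in U[J]$, so $V\vdash U$. The theory $R(U)\cup V$ is equivalent to $V$ and has no answer sets. So BK-7 applies, and (7a) and (5) give $V\vdash R(V)$. Thus $H$ challenges $J$ in $R(V)$. Therefore $J\notin f(V)$, that is, $H\in\mathcal H_J$.

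*Step 3: $T$ can be chosen in $\mathcal C$.*

Only the class of programs needs an argument. Fix $J\in X$ with $\mathcal H_J\neq\emptyset$, and let $U=C_{\{J\}}$. We show that $\mathcal H_J=R(U)[J]$. Step 2 gives one inclusion.

For the other, let $H\in\mathcal H_J$ and $V=W_{H,J}$. Then $f(V)=\emptyset$, so BK-8c applies to $V$ and $E_J$. With (5) it gives $R(E_J)\vdash R(V)$. Since $J\in X$, it follows that $J$ is a model of $R(V)$. It is not an answer set, and by BK-2 its only possible challenger is $H$. Hence $H\in R(V)[J]$.

Also $A(U)=\emptyset$, so $f(U)=\emptyset$ by Step 1. BK-8c and (5) now give $R(V)\vdash R(U)$, and therefore $H\in R(U)[J]$.

Since $R(U)$ is a program, $\mathcal H_J$ is closed under intersection. By Lemma 1, $T$ can be taken to be a program.

*Step 4: $f(U)$ depends only on $A(U)$.*

By Step 2, a member of $A(U)$ has no challenger in $R(U)$. Together with Step 1, this gives

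$$f(U)=\mathrm{Mod}(R(U))\cap A(U).$$

Take $V=E_{A(U)}$. By (2), $AS(R(U)\cup V)=f(U)$, so Lemma 2 gives $R(U\cup V)\equiv_{N_2}R(U)\cup V$. Since $V\vdash U$, (5) yields $f(U)=f(V)$. Defining $\gamma(\mathcal S)=f(E_{\mathcal S})$ for $\mathcal S\subseteq X$, we obtain

$$f(U)=\gamma(AS(T\cup U)). \tag{6}$$

*Step 5: $T$ agrees with $P$ on the models of $P$.*

Let $J\in\mathrm{Mod}(P)$. BK-4 applied to $E_J$ gives $J\in X$. Now let $H\subsetneq J$. If $H\notin P[J]$, then $J$ is an answer set of $P\cup W_{H,J}$, and BK-4 gives $H\notin\mathcal H_J$. If $H\in P[J]$, then BK-3 gives $H\in R(W_{H,J})[J]$, so $H\in\mathcal H_J$. This proves (F2).

*Step 6: $\gamma$ is given by rankings.*

The theory $R(E_{\mathcal S})$ entails $E_{\mathcal S}$, so $\gamma(\mathcal S)=\mathrm{Mod}(R(E_{\mathcal S}))\subseteq\mathcal S$. For $\mathcal S'\subseteq\mathcal S\subseteq X$, we have $E_{\mathcal S'}\vdash E_{\mathcal S}$ and

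$$AS(R(E_{\mathcal S})\cup E_{\mathcal S'})=\gamma(\mathcal S)\cap\mathcal S'.$$

Put $Z=\mathrm{Mod}(P)$. Using (5), the postulates BK-4, BK-7 and BK-8c give, respectively:

- **(C0)** if $\mathcal S\cap Z\neq\emptyset$, then $\gamma(\mathcal S)=\mathcal S\cap Z$;
- **(C1)** $\gamma(\mathcal S)\cap\mathcal S'\subseteq\gamma(\mathcal S')$;
- **(C2)** if $\gamma(\mathcal S)\subseteq\mathcal S'$, then $\gamma(\mathcal S')\subseteq\gamma(\mathcal S)$.

If the operator is rational, BK-8 gives in addition:

- **(C3)** if $\gamma(\mathcal S)\cap\mathcal S'\neq\emptyset$, then $\gamma(\mathcal S')\subseteq\gamma(\mathcal S)$.

Moreover, $\gamma(\mathcal S)$ is nonempty when $\mathcal S$ is. Otherwise (C2) would give $\gamma(\{J\})=\emptyset$ for $J\in\mathcal S$, contrary to $J\in X$.

Lemma 6 in Appendix A now provides $\mathcal K$ satisfying (F1) with $\gamma=\mathrm{Opt}_{\mathcal K}$. In the rational case it provides a single ranking. With (6), this proves (A) and (B).

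Finally, take any ranked base that represents $f$. Then $J\in\mathrm{Mod}(T)$ iff $J\in f(E_J)$. For such $J$, we have $H\in T[J]$ iff $J\notin f(W_{H,J})$. So $T$ is unique. Restoration applied to $E_J$ makes every world a model of $T$. Conversely, if every world is a model of $T$, then $AS(U)\subseteq AS(T\cup U)$, which gives restoration. ∎

The results of $\oplus_3$ are in general not ELPs. For restoring operators, our postulates make a departure from ELPs unavoidable, even if disjunctive heads are allowed. Call a theory *flat* if it consists of rules whose bodies are as in ELPs and whose heads are disjunctions of literals, possibly empty.

**Theorem 4.** *Let the signature contain $p$ and $q$, and let $\oplus$ be preferential and restoring at $P=\{p\}$. There is an ELP $U$ such that $P\oplus U$ is not equivalent in $\mathbf{N_2}$ to a flat theory.*

*Proof.* Let $U=\{q\leftarrow p\wedge\neg q\}\cup\{\bot\leftarrow l : l\neq p,q\}$ and $M=\{p,q\}$. The models of $U$ are $\emptyset$, $\{q\}$ and $M$, and $\emptyset$ is an answer set. So $P\oplus U$ has an answer set $J$. By BK-3, $M$ is a model of $P\oplus U$ with challenger $\{p\}$. Hence $J$ is $\emptyset$ or $\{q\}$.

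The program $P\cup U\cup W_{J,M}$ has the answer set $M$, since $(J,M)\not\models p$. By BK-4, so does $P\oplus(U\cup W_{J,M})$.

Suppose $P\oplus U$ is equivalent to a flat theory. An ELP body true at $(J,M)$ is true at $(J,J)$. Since $J$ and $M$ are both models, it follows that $J\in(P\oplus U)[M]$. Then $(P\oplus U)\cup W_{J,M}$ is equivalent to $W_{J,M}$ and has no answer sets. By BK-7, $J$ challenges $M$ in $P\oplus(U\cup W_{J,M})$, a contradiction. ∎

## 6 Causal Rejection

In this section $P$ is an ELP. The rules of $P\setminus P_J$ are said to be *violated* by $J$. A world $J$ is *admissible* if every violated rule has as its head a literal whose complement is in $J$. These complements form the set $D(J)$ of *contested* literals.

**Definition 6.** Let $T_1$ be a theory whose models are the admissible worlds, with

$$T_1[J]=P_J[J]\ \cup\ \{J\setminus\{l\} : l\in D(J)\}.$$

Let $T_2$ be a program with the same models, where $T_2[J]$ is the closure of $T_1[J]$ under binary intersection. Let $\kappa_0$ be $0$ on the models of $P$ and $1$ on the other admissible worlds.

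Both $T_1$ and $T_2$ exist by Lemma 1. Both satisfy (F2), because a model of $P$ has no contested literals.

**Lemma 4.** *For every ELP $U$, each member of $AS(T_1\cup U)$ is an update answer set of $(P,U)$. The converse holds if $U$ is tau-free. Moreover, for every ELP $U$,*

$$AS(P\oplus_3'U)=\mathrm{Opt}_{\{\kappa_0\}}(AS(T_1\cup U)).$$

*Proof.* We may assume $J\in\mathrm{Mod}(U)$. Then every rule of $Rej(J)$ is violated. So $J$ is a model of $P\setminus Rej(J)$ iff this program is $P_J$. Hence $J$ is an update answer set iff three conditions hold:

- $J$ is admissible;
- $P_J[J]\cap U[J]=\emptyset$;
- each $l\in D(J)$ is the head of an applicable rule of $U$.

For $l\in J$, the pair $(J\setminus\{l\},J)$ falsifies a rule of $U$ exactly when that rule is applicable, has head $l$, and does not contain $l$ unnegated in its body. So the third condition holds if $J\setminus\{l\}\notin U[J]$ for all $l\in D(J)$. For tau-free $U$ the converse holds too. This proves the first two claims.

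For the last claim, if $P\cup U$ has answer sets, both sides equal $AS(P\cup U)$ by (3). Otherwise all members of $AS(T_1\cup U)$ have rank $1$. Deleting tautologies from $U$ does not change this set, so the second claim applies. ∎

Thus, on ELP updates, $\oplus_3'$ has the answer sets of a rational operator on *theories*. For operators on *programs*, the hidden theory must have challengers closed under intersection. The next lemma shows that this is a well-foundedness condition.

For $H\subseteq J$, let $\mathrm{cl}_J(H)$ be the least $G$ with $H\subseteq G\subseteq J$ and $(G,J)\models P_J$. It is computed by forward chaining, with negated literals evaluated in $J$.

**Lemma 5.** *Let $U$ be a program. Then $J\in AS(T_2\cup U)$ iff $J$ is an admissible model of $U$ and no $H\subsetneq J$ satisfies*

$$(H,J)\models U\quad\text{and}\quad \mathrm{cl}_J(H)\setminus D(J)\subseteq H. \tag{$*$}$$

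*Proof.* For admissible $J$, the members of $T_2[J]\cup\{J\}$ are the sets $G\setminus D$ with $(G,J)\models P_J$ and $D\subseteq D(J)$. If $H$ has this form, then $\mathrm{cl}_J(H)\subseteq G$, so $\mathrm{cl}_J(H)\setminus D(J)\subseteq H$. Conversely, if this inclusion holds, take $G=\mathrm{cl}_J(H)$ and $D=G\setminus H$. ∎

In words, $J$ must be derivable from the empty set. Old rules may pass through a contested literal, but only the update can add that literal to the derived set. The condition can be checked in polynomial time.

Call an operator *causal* at $P$ if, for every ELP $U$, all answer sets of $P\oplus U$ are update answer sets of $(P,U)$. Let $\oplus_*$ be the ranked update for $(T_2,\{\kappa_0\})$.

**Theorem 5.** *Let $P$ be an ELP. The operator $\oplus_*$ on programs is rational and causal at $P$. If $\oplus$ is any operator on programs that is preferential and causal at $P$, then*

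$$AS(P\oplus U)\subseteq AS(P\oplus_*U)\quad\text{for every program }U.$$

*Proof.* Rationality follows from Theorem 2. Causality follows from Lemma 4, since $AS(T_2\cup U)\subseteq AS(T_1\cup U)$.

Let $(T,\mathcal K)$ represent $\oplus$ as in Theorem 3, and let $J\in\mathrm{Mod}(T)$. Then $J\in AS(P\oplus E_J)$. By causality and Lemma 4, $J$ is admissible.

Let $H\in T_1[J]$. The ELP $W_{H,J}$ is tau-free, so by Lemma 4 the world $J$ is not an update answer set of $(P,W_{H,J})$. Hence $J\notin AS(P\oplus W_{H,J})$, which means $H\in T[J]$. Since $T$ is a program, it follows that $T_2[J]\subseteq T[J]$. Therefore

$$AS(P\oplus U)\subseteq AS(T\cup U)\subseteq AS(T_2\cup U).$$

If $P\cup U$ has no answer sets, the last set equals $AS(P\oplus_*U)$ by (3). If it has answer sets, the two operators agree by BK-4. ∎

**Example 3.** Example 7 of Osorio and Cuevas (2007) is, after renaming,

$$P=\{s,\ {\sim}s\},\qquad U=\{s\leftarrow v,\ v\leftarrow s\}.$$

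Here $P\oplus_3'U$ has the answer set $\{s,v\}$, although the update supports $s$ only through a cycle.

Every admissible world $J$ contains $s$ or ${\sim}s$. That literal is contested and is the only member of $\mathrm{cl}_J(\emptyset)$. So $H=\emptyset$ satisfies $(*)$ whenever $J$ is also a model of $U$, and $AS(T_2\cup U)=\emptyset$. By Theorem 5, *every* operator on programs that is preferential and causal at $P$ excludes this answer set.

The refined semantics of Alferes et al. (2005) was designed to remove such cycles, by letting conflicting rules of the same program reject each other. Here a restriction on cycles is derived from the postulates.

The second anomaly, in their Example 8, is interference between independent parts of a program. A finer ranking removes it. For ELPs $P$, let $\oplus_\#$ be the ranked update for $(T_2,\{\kappa_\#\})$, where $\kappa_\#$ counts violated rules. Minimizing rejected rules, with respect to inclusion, was already proposed by Eiter et al. (2002).

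**Theorem 6.** *The operator $\oplus_\#$ on programs is rational and causal at every ELP. Let $P',P''$ be ELPs and $U',U''$ programs such that $P'\cup U'$ and $P''\cup U''$ share no atoms. Then*

$$AS\big((P'\cup P'')\oplus_\#(U'\cup U'')\big)=\{J'\cup J'' : J'\in AS(P'\oplus_\#U'),\ J''\in AS(P''\oplus_\#U'')\}.$$

*Proof.* Rationality and causality follow as in Theorem 5.

Partition the signature into two parts containing the atoms of $P'\cup U'$ and of $P''\cup U''$, respectively. Split worlds accordingly as $J=J'\cup J''$ and $H=H'\cup H''$. Admissibility, being a model of the update, and condition $(*)$ each hold iff they hold in both parts.

In an admissible model, $H'=J'$ and $H''=J''$ satisfy their parts of $(*)$. So a proper subset of $J$ satisfies $(*)$ iff a proper subset of $J'$ or of $J''$ satisfies its part. The same decomposition with one pair of programs empty shows that the answer sets for each component use only its own atoms.

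By Lemma 5, the answer sets before optimization are therefore exactly the unions of those of the two components. The number of violated rules is additive, so a union is optimal iff both components are. ∎

## 7 Conclusions

Over a finite signature, the mixed reading of the AGM postulates proposed by Osorio and Cuevas extends to a representation theorem. K-7 must be restricted, and K-8 can be kept in its direct translation. With cautious monotony, the postulates describe exactly the answer sets obtained by adding the update to a fixed theory and optimizing a fixed ranking. For program-valued operators obeying causal rejection, they also force the well-foundedness condition of Lemma 5.

The theorem determines the answer sets of the updated theory, but not the theory itself up to equivalence in $\mathbf{N_2}$. It gives no polynomial bound on the size of the hidden theory or of the rankings. Conditions that guarantee a compact representation, infinite signatures, and postulates for iterated updates remain to be studied.

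## Appendix A Choice Functions

The following lemma combines results of Aizerman and Malishevski (1981) and Arrow (1959), adjusted to keep $Z$ at rank $0$. The correspondence between these choice conditions and the classical postulates is treated by Rott (2001).

**Lemma 6.** *Let $X$ be finite and $Z\subseteq X$. Let $\gamma$ assign to each $\mathcal S\subseteq X$ a subset of $\mathcal S$, nonempty if $\mathcal S$ is. Suppose that (C0), (C1) and (C2) hold for all $\mathcal S'\subseteq\mathcal S\subseteq X$. Then $\gamma=\mathrm{Opt}_{\mathcal K}$ for a nonempty finite set $\mathcal K$ of maps $\kappa:X\to\mathbb N$ with $\kappa^{-1}(0)=Z$. If (C3) also holds, one map suffices.*

*Proof.* Call an enumeration $x_1,\dots,x_n$ of $X$ *greedy* if $x_i\in\gamma(\{x_i,\dots,x_n\})$ for all $i$. Any initial sequence of greedy choices can be completed. For each greedy enumeration, define $\kappa(x_i)=0$ if $x_i\in Z$ and $\kappa(x_i)=i$ otherwise. Let $\mathcal K$ be the set of these maps.

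If $\mathcal S$ meets $Z$, both $\gamma$ and $\mathrm{Opt}_{\mathcal K}$ select $\mathcal S\cap Z$. Suppose that $\mathcal S$ is nonempty and disjoint from $Z$. The minimizer of each $\kappa$ is the first $x_i$ in $\mathcal S$. Since $\mathcal S\subseteq\{x_i,\dots,x_n\}$, it belongs to $\gamma(\mathcal S)$ by (C1).

Conversely, let $x\in\gamma(\mathcal S)$. Make greedy choices outside $\mathcal S$ for as long as possible. The set $Y$ that remains satisfies $\gamma(Y)\subseteq\mathcal S\subseteq Y$. By (C2), $x\in\gamma(Y)$. Choose $x$ next and complete the enumeration. Then $x$ minimizes the resulting map on $\mathcal S$.

If (C3) holds, put $X_0=Z$ and $X_{i+1}=\gamma(X\setminus(X_0\cup\dots\cup X_i))$. These sets are disjoint and cover $X$. Let $\kappa$ take the value $i$ on $X_i$. For nonempty $\mathcal S$, let $i$ be least with $\mathcal S\cap X_i\neq\emptyset$. Then $\gamma(\mathcal S)=\mathcal S\cap X_i$, by (C0) if $i=0$ and by (C1) and (C3) otherwise. ∎

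## Appendix B Proof of Lemma 1

For a world $J$, let

$$\chi_J=\bigwedge_{l\in J}\neg\neg l\ \wedge\ \bigwedge_{l\notin J}\neg l.$$

This formula is true at $(H,J')$ iff $J'=J$. The constraints $\bot\leftarrow\chi_J$ for $J\notin\mathcal S$ form $C_{\mathcal S}$.

For $H\subsetneq J$, the formula

$$\Big(\chi_J\wedge\bigwedge H\wedge\bigwedge_{l,l'\in J\setminus H}(l\rightarrow l')\Big)\rightarrow\bigwedge(J\setminus H)$$

has its antecedent true only at $(H,J)$ and $(J,J)$. It is therefore false exactly at $(H,J)$. Adding it to $C_{\mathcal S}$ for all $J\in\mathcal S$ and all proper subsets $H\notin\mathcal H_J$ gives the required theory.

For fixed $J$, the truth of a program body at $(H,J)$ is monotone in $H$. Since each head is a literal or $\bot$, the challengers of $J$ in a program are closed under intersection.

Conversely, suppose every $\mathcal H_J$ is closed under intersection. For $J\in\mathcal S$ and $Y\subseteq J$, let $\overline Y$ be the least member of $\mathcal H_J\cup\{J\}$ that contains $Y$. Add to $C_{\mathcal S}$ the rules $l\leftarrow\chi_J\wedge\bigwedge Y$ for all such $J,Y$ and all $l\in\overline Y$. For $J\in\mathcal S$, a pair $(H,J)$ satisfies these rules iff $\overline H=H$. This holds iff $H\in\mathcal H_J\cup\{J\}$. ∎
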